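# Learning Bayesian Networks of Treewidth t Takes Exactly ⌈t/2⌉ + 1 Rounds of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network (BN) whose skeleton has bounded treewidth can be learned with polynomially many conditional independence (CI) tests, even if its in-degree is unbounded. The algorithm of Mokhtarian et al. (2022) does this by removing variables one at a time, so each batch of tests waits for the previous one. We determine how far this recursion can be shortened. For every $t\ge2$, BNs of treewidth $t$ on $n$ variables can be learned with polynomially many tests in $\lceil t/2\rceil+1$ rounds. With one round fewer, every algorithm needs $2^{\Omega(n^{1/\lceil t/2\rceil})}$ tests, even if it is randomized. No constant number of rounds suffices under a bound on the clique number, even for sparse networks. For 6-degenerate skeletons, a polynomial number of tests requires $\Omega(\log n/\log\log n)$ rounds, and $O(\log n)$ rounds suffice.

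## 1 Introduction

Constraint-based methods recover a BN from the answers to CI tests. Their cost is usually measured by the number of tests. Tests that are chosen together can be run in parallel, so a second measure is the number of *rounds* in which they are chosen.

For bounded in-degree, one round of polynomially many tests is enough: try every small conditioning set. Structural side information also makes some BNs of unbounded in-degree tractable. The RSL algorithm of Mokhtarian et al. (2022) learns BNs of clique number at most $m$ with $O(n^2+n\Delta_{in}^{m+1})$ tests, where $\Delta_{in}$ is the maximum in-degree. Its authors deduce a bound of $O(n^2+n\Delta_{in}^{t+2})$ for treewidth $t$. In both cases, RSL makes $n-1$ successive removals. We ask how much of this sequential work is necessary, and prove the following.

- For treewidth $t$, we give an algorithm with $\lceil t/2\rceil+1$ rounds and $n^{O(t^2)}$ tests (Theorem 1). It searches from both ends of the topological order. A vertex that delays both searches forces a large separator.
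- For every $t\ge2$, this number of rounds is optimal. With one round fewer, deciding a single edge can take $2^{n^{\Omega(1)}}$ tests (Theorem 2).
- For bounded degeneracy, and hence for bounded clique number, the number of rounds must grow with $n$ (Theorem 3). For degeneracy, our bound is tight up to a factor $O(\log\log n)$ (Proposition 1).

| Side information on the skeleton | Rounds necessary | Rounds sufficient |
|---|---|---|
| Treewidth at most $t$, $t\ge2$ | $\lceil t/2\rceil+1$ | $\lceil t/2\rceil+1$ |
| A nowhere dense class, such as planar graphs | depends on the class | $O(1)$ |
| Degeneracy at most $d$, $d\ge6$ | $\Omega(\log n/\log\log n)$ | $O(\log n)$ |

*Table 1: Our bounds for algorithms with polynomially many CI tests.*

**Related work:** The closest work is Mokhtarian et al. (2022); see also Mokhtarian et al. (2024). Franquesa Monés, Zhang, and Uhler (2026) learn any BN with $n^{O(\sigma)}$ tests, where $\sigma$ is the size of the largest undirected clique of the essential graph. They also prove a $2^{\Omega(\sigma)}$ lower bound. These results count tests and do not restrict rounds. Ganian, Korchemna, and Szeider (2024) study which DAGs have small separating sets. Treewidth is used in constraint-based learning by Talvitie and Parviainen (2020) and, for Markov networks, by Korhonen, Fomin, and Parviainen (2024). Choo and Shiragur (2023) study rounds of *interventions*, given the essential graph. For bounded skeleton treewidth, we know of no earlier constant-round polynomial algorithm, and of no superpolynomial lower bound for two or more rounds.

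We borrow several ideas. Growing a known ancestral set is the approach of Shiragur, Zhang, and Uhler (2024). Conditioning on all other variables to find moral edges is the method of Pellet and Elisseeff (2008), and RSL updates these edges as its variable set shrinks. Revealing one random layer per round is a standard lower bound technique (Karp, Upfal, and Wigderson 1988; Balkanski and Singer 2018). Proposition 1 uses low-degree peeling, as in Barenboim and Elkin (2010).

## 2 Preliminaries

Capital letters denote variables and bold letters denote sets. Let $\mathcal G$ be a DAG on a set $\mathbf V$ of $n\ge2$ variables, with skeleton $\mathcal H$. We write $Pa$, $An$ and $De$ for parents, ancestors and descendants. Every vertex is its own ancestor and descendant. The words "first", "last" and "precedes" refer to a fixed topological order, which the learner does not know.

Treewidth and degeneracy always refer to $\mathcal H$. (A treewidth bound on the moral graph also bounds the in-degree, and then one round suffices.) A graph is *$d$-degenerate* if its vertices can be listed so that each has at most $d$ earlier neighbors.

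The *family* of $X$ is $\{X\}\cup Pa(X)$. A set $\mathbf U$ is *ancestral* if $An(\mathbf U)=\mathbf U$. Its *moral graph* $\mathcal M(\mathbf U)$ is the union of the cliques on the families of its vertices.

We assume that $\mathcal G$ is a perfect map of the distribution, so CI coincides with d-separation. Every DAG has such a distribution (Meek 1995). By the criterion of Lauritzen et al. (1990),

$$X\perp X'\mid\mathbf S\iff \mathbf S\text{ separates }X\text{ from }X'\text{ in }\mathcal M\big(An(\mathbf S\cup\{X,X'\})\big).\tag{1}$$

The skeleton, together with one separating set for each non-adjacent pair, determines the Markov equivalence class (MEC) (Spirtes, Glymour, and Scheines 2000).

**Problem description:** A test asks whether $X\perp X'\mid\mathbf S$ and is answered correctly. An *$r$-round algorithm* submits at most $r$ batches of tests, each chosen from the answers to earlier batches. Our algorithms are deterministic and return the MEC. Our lower bounds apply to any randomized algorithm that returns the skeleton with probability at least $2/3$ on every DAG of the class. Tests are counted in the worst case.

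## 3 Learning Bayesian networks in rounds

It is enough to try one suitable conditioning set for each vertex. The algorithm does not need to know which of its attempts was suitable.

**Definition 1 (Screen).** A set $\mathbf Z$ is a *screen* of $Y$ if $Pa(Y)\subseteq\mathbf Z$ and $\mathbf Z\cap De(Y)=\varnothing$.

To *probe* $\mathbf Z$ is to test $X\perp Y\mid\mathbf Z\setminus\{X,Y\}$ for all distinct $X,Y\in\mathbf V$. This reveals the sets

$$\Gamma_{\mathbf Z}(Y)=\{Y\}\cup\{X\ne Y: X\not\perp Y\mid\mathbf Z\setminus\{X,Y\}\}.$$

**Lemma 1.** *If $\mathbf Z$ is a screen of $Y$, then $\Gamma_{\mathbf Z}(Y)=Pa(Y)\cup De(Y)$. Once a screen of every vertex has been probed, a separating set has been found for every non-adjacent pair.*

Proofs are collected in Appendix A.

Two operations turn a probed set $\mathbf Z$ into new candidates. For a vertex $W$ and a set $\mathbf P$, let

$$\mathrm{Down}(\mathbf Z,W,\mathbf P)=\mathbf Z\cup\{W\}\cup(\mathbf V\setminus\Gamma_{\mathbf Z}(W))\cup\mathbf P .$$

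For sets $\mathbf B\subseteq\mathbf C$ and a collection $\mathcal P$ of vertex pairs, let

$$\mathrm{Up}(\mathbf Z,\mathbf B,\mathbf C,\mathcal P)=\mathbf B\cup\bigcup_{(P,P')\in\mathcal P}\big((\mathbf Z\setminus\mathbf C)\cap\Gamma_{\mathbf Z}(P)\cap\Gamma_{\mathbf Z}(P')\big).$$

**Algorithm 1** (parameters $s$ and $R$).

1. Let $\mathcal F_1$ consist of $\mathbf V$ and all sets of at most $s$ vertices.
2. In round $i=1,\dots,R$, probe every set in $\mathcal F_i$. If $i<R$, let $\mathcal F_{i+1}$ consist of all values of Down and Up with $\mathbf Z\in\mathcal F_i$ and $|\mathbf P|,|\mathbf C|,|\mathcal P|\le s$.
3. Join the pairs that were never found independent. Orient the v-structures using the separating sets found.

Each round multiplies the number of candidates by at most $n^{O(s)}$. Hence the number of tests and the running time are $n^{O(sR)}$.

The operation Down approaches a vertex through its ancestors, along the following sequence.

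**Definition 2 (Ladder).** Fix $Y$ and put $\mathbf K_0=An(Y)$. For $i\ge1$, let $W_i$ be the last vertex of $\mathbf K_{i-1}$ that has at most $s$ parents in $\mathbf K_{i-1}$. If $W_i=Y$, stop: the *ladder* of $Y$ has *length* $i$. Otherwise put

$$\mathbf K_i=(An(Y)\cap De(W_i))\setminus\{W_i\}.$$

The vertex $W_i$ exists because the first vertex of $\mathbf K_{i-1}$ qualifies. The sets $\mathbf K_i$ strictly decrease and contain $Y$. By the choice of $W_i$,

$$\text{every vertex of }\mathbf K_i\text{ has more than }s\text{ parents in }\mathbf K_{i-1}.\tag{2}$$

**Lemma 2.** *If the ladder of $Y$ has length $a\le R$, then $\mathcal F_a$ contains a screen of $Y$.*

The operation Up works backwards through a separator. Call a vertex of $\mathbf C$ *split by $\mathbf C$* if it has parents in two different components of $\mathcal H-\mathbf C$.

**Lemma 3.** *Suppose $|\mathbf C|\le s$ and $Y\in\mathbf C$ is split by $\mathbf C$. Let $b$ be the number of vertices of $\mathbf C$ that equal or follow $Y$. If $b<R$, then $\mathcal F_{b+1}$ contains a screen of $Y$.*

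## 4 Learning BNs with a known upper bound on the treewidth

The two searches cannot both be slow at the same vertex. A long ladder uses up vertices of a separator, which leaves few for Up to work through.

**Lemma 4.** *Suppose $\mathcal H$ has treewidth at most $t$, $s=t+1$ and $R\ge2$. If the ladder of $Y$ has length greater than $R$, then $Y$ is split by a set $\mathbf C\ni Y$ of at most $t$ vertices, at least $R-1$ of which precede $Y$.*

**Theorem 1.** *For every $t\ge1$, Algorithm 1 with $s=t+1$ and $R=\lceil t/2\rceil+1$ returns the MEC of every BN of treewidth at most $t$. It uses $\lceil t/2\rceil+1$ rounds and $n^{O(t^2)}$ tests and time.*

## 5 Learning BNs with one round fewer

We construct random DAGs in which each round reveals only the next block of random choices.

**Lemma 5.** *Let a random DAG be determined by independent random variables $\xi_1,\dots,\xi_{r+1}$. Assume the following.*

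1. *For every $i\le r$ and every test, there is a predicted answer that depends only on $\xi_1,\dots,\xi_i$. Given any values of $\xi_1,\dots,\xi_{i-1}$, it is wrong with probability at most $\varepsilon$.*
2. *Given any values of $\xi_1,\dots,\xi_r$, no skeleton has probability greater than $1/2$.*

*Then an $r$-round algorithm that finds the skeleton with probability at least $2/3$ uses at least $1/(6\varepsilon)$ tests.*

**Keys and decoys:** Both of our constructions have a parameter $k\ge1$ and disjoint *generations* $\mathbf V_0,\mathbf V_1,\dots$ of vertices. Each vertex of $\mathbf V_{g-1}$ *owns* $k$ pairs of vertices in $\mathbf V_g$, and all pairs are disjoint. An independent fair coin makes one member of each pair the *key* and the other the *decoy*. The key is a parent of the owner. We write $\mathbf T_g$ for the keys and $\mathbf D_g$ for the decoys in $\mathbf V_g$. Only the coins are hidden from the learner.

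A test that contains all keys of a vertex is very likely to contain a decoy.

**Lemma 6.** *Fix a vertex set $\mathbf Q$ and a generation $\gamma$. With probability at least $1-\gamma2^{-k}$ over the coins of generations $1,\dots,\gamma$, the following holds for all $1\le g\le\gamma$:*

$$\mathbf Q\cap\mathbf D_g=\varnothing\ \Longrightarrow\ \text{every vertex of }\mathbf V_{g-1}\text{ has a parent in }\mathbf T_g\setminus\mathbf Q.\tag{3}$$

We place keys early in the order and decoys late, so that conditioning on a decoy opens a collider.

**Construction 1.** Let $\mathbf V_0=\{Y\}$, and let $\mathbf V_1,\dots,\mathbf V_r$ consist only of the owned pairs. For $r\ge2$, add *hubs* $A_1,\dots,A_{r-1},B_2,\dots,B_r$ outside the generations, and use the order

$$\mathbf T_r<A_{r-1}<\mathbf T_{r-1}<\dots<A_1<\mathbf T_1<Y<\mathbf D_1<B_2<\mathbf D_2<\dots<B_r<\mathbf D_r .$$

For $r=1$, add a single hub and use the order $A_1<\mathbf T_1<Y<\mathbf D_1$. Besides the edges from keys to owners, add the following.

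- An edge from $Y$ to every vertex of $\mathbf D_1$.
- An edge between each hub and every other vertex, directed along the order. The one exception is $A_1\to Y$, whose presence is decided by a further fair coin.

**Theorem 2.** *Let $t\ge2$, $r=\lceil t/2\rceil$ and $k=\lfloor\frac12(n/3)^{1/r}\rfloor\ge1$. Every $r$-round algorithm that learns the skeletons of $n$-vertex BNs of treewidth at most $t$ uses at least $2^k/(6r)$ tests.*

Thus, for fixed $t\ge2$, polynomially many tests suffice if and only if at least $\lceil t/2\rceil+1$ rounds are allowed. For $t=1$ one round suffices, since non-adjacent vertices of a forest have a separating set of size at most one.

## 6 Learning BNs of bounded degeneracy

Treewidth at most $d$ implies degeneracy at most $d$, which implies clique number at most $d+1$. RSL is polynomial under all three assumptions. We now show that a constant number of rounds already fails for the middle one.

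The hubs of Construction 1 make its degeneracy grow with $r$. To avoid this, we let each hub cover two generations and supply the other moral edges through new vertices, called *links*.

**Construction 2.** Let $\mathbf V_0=\{A_0,B_0\}$, with the edge $A_0\to B_0$. Put $\mathbf V_{-1}=\mathbf L_0=\mathbf L_1=\varnothing$. For $1\le g\le h$, generation $\mathbf V_g$ consists of the pairs owned by $\mathbf V_{g-1}$, two hubs $A_g,B_g$, and a set $\mathbf L_g$ of links. Besides the edges from keys to owners, add all edges

$$A_g\to\mathbf T_g\to A_{g-1},\qquad \mathbf V_{g-2}\cup\mathbf V_{g-1}\cup\mathbf L_g\to B_g\to\mathbf D_g .$$

The *fixed parents* of a link or of a hub $B_g$ are its parents other than its own keys. For $g\ge2$, the set $\mathbf L_g$ has one link for each triple $(W,X,Z)$ such that

- $W\in\mathbf L_{g-2}\cup\{B_{g-2}\}$,
- $X$ is one of the $2k$ vertices owned by $W$, and
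- $Z$ is a fixed parent of $W$.

This link has the fixed parents $X$, $Z$ and $B_{g-1}$. The links and all sets of fixed parents are independent of the coins.

**Theorem 3.** *Let $r\ge1$, $h=3r+1$ and $k=\lfloor\frac1{12}(n/2)^{1/h}\rfloor\ge1$. Every $r$-round algorithm that learns the skeletons of $n$-vertex 6-degenerate BNs uses at least $2^k/(6h)$ tests. In particular, an algorithm with $2^{(\log n)^{O(1)}}$ tests needs $\Omega(\log n/\log\log n)$ rounds.*

**Proposition 1.** *For $d,r\ge1$, the MEC of a $d$-degenerate BN can be learned in $r$ rounds with $r\,n^{O(dn^{1/r})}$ tests.*

So $\lceil\log_2 n\rceil$ rounds and $n^{O(d)}$ tests suffice. For fixed $d\ge6$ and $n^{O(\log n)}$ tests, the two results match: the optimal number of rounds is $\Theta(\log n/\log\log n)$.

## 7 Discussion

**Complexity analysis:** Theorem 1 uses more tests than RSL. If $t+1$ rounds are allowed, $n^{O(t)}$ tests suffice. Indeed, by the first paragraph of the proof of Lemma 4, every vertex with at least $t+2$ parents is split by a set of at most $t$ vertices. The proof of Lemma 3 uses the same ordered separator and parent pairs throughout, so these need to be enumerated only once.

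**Tests on sets:** Under a perfect map, $\mathbf X\perp\mathbf Y\mid\mathbf S$ is the conjunction of at most $n^2$ pairwise tests, which fit in the same round. Theorems 2 and 3 therefore hold for such tests, with a loss of a factor $n^2$.

**Other sparse classes:** Constant round complexity extends beyond bounded treewidth.

**Proposition 2.** *For every nowhere dense class of skeletons, including planar graphs and every proper minor-closed class, the MEC can be learned with polynomially many tests in a constant number of rounds.*

## 8 Conclusion

With polynomially many CI tests, the recursion for BNs of treewidth $t\ge2$ can be shortened to exactly $\lceil t/2\rceil+1$ rounds. Under a bound on the degeneracy or the clique number, it cannot in general be shortened to a constant. Two questions remain open. We do not know whether $n^{O(t)}$ tests suffice at the optimal number of rounds, or whether the $\log\log n$ gap in Table 1 can be closed.

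## Appendix A: Technical proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** A parent of $Y$ is adjacent to $Y$. A descendant is reached from $Y$ by a directed path that avoids $\mathbf Z$. So both lie in $\Gamma_{\mathbf Z}(Y)$.

For any other $X$, the vertex $Y$ has no child in $An(\mathbf Z\cup\{X,Y\})$. Its moral neighbors there are its parents, which lie in $\mathbf Z\setminus\{X\}$. Thus (1) gives independence. In particular, two non-adjacent vertices are separated when a screen of the later one is probed. ∎

**Proof of Lemma 2.** We show that $\mathcal F_i$ contains a screen of $W_i$ for each $i\le a$. All parents of $W_1$ lie in $\mathbf K_0$, so $Pa(W_1)\in\mathcal F_1$.

Let $\mathbf Z\in\mathcal F_i$ be a screen of $W_i$, with $i<a$. Put $\mathbf P=Pa(W_{i+1})\cap\mathbf K_i$, which has at most $s$ elements. By Lemma 1,

$$\mathrm{Down}(\mathbf Z,W_i,\mathbf P)=(\mathbf V\setminus De(W_i))\cup\{W_i\}\cup\mathbf P .$$

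A parent of $W_{i+1}$ that is a proper descendant of $W_i$ lies in $\mathbf K_i$, hence in $\mathbf P$. So this set contains $Pa(W_{i+1})$. It misses $De(W_{i+1})$, whose members are proper descendants of $W_i$ outside $\mathbf P$. ∎

**Proof of Lemma 3.** List $\mathbf C$ in topological order as $C_1,\dots,C_l$. For each split $C_i$, fix parents $P_i,P_i'$ in different components of $\mathcal H-\mathbf C$. For $1\le j\le l+1$, call $\mathbf Z$ *$j$-good* if

- (a) all its vertices precede $C_j$ (no condition when $j=l+1$), and
- (b) it contains $C_1,\dots,C_{j-1}$ and all parents of every split $C_i$ with $i\le j$.

The set $\mathbf V\in\mathcal F_1$ is $(l+1)$-good. If $Y=C_j$, then $b=l+1-j$ and every $j$-good set is a screen of $Y$. So it suffices to turn a $(j+1)$-good set $\mathbf Z$ into a $j$-good set by one application of Up.

*Claim.* If $X,X'\in\mathbf Z\setminus\mathbf C$ lie in different components of $\mathcal H-\mathbf C$ and $X\in\Gamma_{\mathbf Z}(X')$, then they have a common child among $C_1,\dots,C_j$.

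By (1), there is a path from $X$ to $X'$ in $\mathcal M(An(\mathbf Z))$ whose interior avoids $\mathbf Z$. Since $An(\mathbf Z)\cap\mathbf C=\{C_1,\dots,C_j\}\subseteq\mathbf Z$, the path avoids $\mathbf C$. Some edge of the path therefore joins different components of $\mathcal H-\mathbf C$. Its ends are non-adjacent in $\mathcal H$, so they have a common child in $An(\mathbf Z)$. This child must lie in $\mathbf C$, so it is a split $C_i$ with $i\le j$. By (b), both ends of the edge lie in $\mathbf Z$. Hence they are $X$ and $X'$, which proves the claim.

Now let $\mathcal P=\{(P_i,P_i'): i\le j,\ C_i\text{ is split}\}$ and

$$\mathbf Z'=\mathrm{Up}(\mathbf Z,\{C_1,\dots,C_{j-1}\},\mathbf C,\mathcal P).$$

A vertex contributed by the pair $(P_i,P_i')$ lies in a different component from at least one of $P_i,P_i'$, both of which are in $\mathbf Z$. By the claim, it precedes $C_j$. So $\mathbf Z'$ satisfies (a).

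For (b), let $X$ be a parent of a split $C_i$ with $i\le j$. If $X\in\mathbf C$, then $X$ is among $C_1,\dots,C_{j-1}$. Otherwise $X\in\mathbf Z\setminus\mathbf C$, and $X$ shares the child $C_i\in\mathbf Z$ with $P_i$ and $P_i'$. Then $X\in\Gamma_{\mathbf Z}(P_i)\cap\Gamma_{\mathbf Z}(P_i')$. In both cases $X\in\mathbf Z'$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 4.** Among any $t+2$ vertices, two are separated in $\mathcal H$ by at most $t$ other vertices. To see this, take a tree decomposition of width at most $t$ in which no bag contains an adjacent bag. By the Helly property of subtrees, two of the $t+2$ vertices share no bag. Choose a tree edge on the path between their subtrees. The two bags at this edge have at most $t$ common vertices. Their intersection contains neither of our two vertices and separates them.

Since the ladder has length greater than $R$, we have $Y\in\mathbf K_R$. By (2), $Y$ has at least $t+2$ parents in $\mathbf K_{R-1}$. Hence two of them, $P$ and $P'$, lie in different components $\mathbf X,\mathbf X'$ of $\mathcal H-\mathbf C$, for some $|\mathbf C|\le t$. Their common child $Y$ lies in $\mathbf C$ and is split by it.

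Define

$$\mathbf E_i=(An(Y)\cap De(W_i))\setminus De(W_{i+1})\quad(1\le i\le R-2),$$

$$\mathbf E_{R-1}=(An(Y)\cap De(W_{R-1}))\setminus\{Y\}.$$

These sets are disjoint and consist of proper ancestors of $Y$. Each $\mathbf E_i$ is connected in $\mathcal H$, because a directed path from $W_i$ to any of its members stays inside it. It suffices to show that each $\mathbf E_i$ meets both $\mathbf X$ and $\mathbf X'$, since it must then meet $\mathbf C$.

The set $\mathbf E_{R-1}$ contains $P$ and $P'$. For $i\le R-2$, the set $\mathbf K_{i+1}\cap\mathbf X$ contains $P$. Let $X$ be its first vertex. By (2), $X$ has at least $t+2$ parents in $\mathbf K_i$. They all lie in $\mathbf X\cup\mathbf C$, so at least two lie in $\mathbf X$. Neither of these is in $\mathbf K_{i+1}$, by the choice of $X$. One of them differs from $W_{i+1}$, and it belongs to $\mathbf E_i\cap\mathbf X$. The same argument applies to $\mathbf X'$. ∎

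**Proof of Theorem 1.** Fix $Y$. If its ladder has length at most $R$, Lemma 2 shows that a screen of $Y$ is probed. Otherwise, Lemma 4 gives a set $\mathbf C$ as in Lemma 3, with

$$b\le t-(R-1)=\lfloor t/2\rfloor<R.$$

Again a screen of $Y$ is probed. Lemma 1 now gives correctness. The cost is $n^{O(sR)}=n^{O(t^2)}$. ∎

### A.3 Proofs of Section 5

**Proof of Lemma 5.** Let the algorithm use at most $q$ tests, and fix its internal randomness. Simulate it by answering each test with the prediction for its round. Halt the simulation if it would exceed $q$ tests or $r$ rounds.

The tests of simulated round $i$ depend only on $\xi_1,\dots,\xi_{i-1}$. So the expected number of wrong answers is at most $q\varepsilon$. If there is none, the simulation agrees with the real run. The simulated output depends only on $\xi_1,\dots,\xi_r$, so it is correct with probability at most $1/2$. Averaging over the internal randomness gives $2/3\le1/2+q\varepsilon$. ∎

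**Proof of Lemma 6.** If $\mathbf Q$ meets fewer than $k$ pairs in $\mathbf V_g$, every owner has a pair disjoint from $\mathbf Q$, and (3) holds for $g$. Otherwise $\mathbf Q$ misses $\mathbf D_g$ with probability at most $2^{-k}$. Sum over $g$. ∎

In the proofs of Theorems 2 and 3, we fix a test $X\perp X'\mid\mathbf S$ and write

$$\mathbf Q=\mathbf S\cup\{X,X'\},\qquad\mathbf U=An(\mathbf Q).$$

We pad each construction to $n$ vertices with known isolated vertices, which can be ignored in all tests.

**Proof of Theorem 2.** Use Construction 1. It has at most $2(2k)^r+2r\le3(2k)^r\le n$ vertices. Deleting the hubs leaves a forest, so its treewidth is at most $\max(2,2r-1)\le t$.

For $i\le r$, let $\xi_i$ be the coins of generation $\gamma=r-i+1$. Let $\xi_{r+1}$ be the coin of the edge $A_1\to Y$. Condition 2 of Lemma 5 holds. We give a prediction that depends only on the coins of generations at least $\gamma$ and is correct whenever (3) holds. Lemmas 5 and 6, with $\varepsilon=r2^{-k}$, then prove the theorem.

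First suppose $\gamma\ge2$. The descendants of a hub are exactly the vertices from that hub onward. For $A_1$, this uses $A_1\to\mathbf T_1\to Y$. So the coins of generations at least $\gamma$ determine which of the following cases occurs.

*Case 1: $A_{\gamma-1}\notin\mathbf U$.* Then $\mathbf Q$ lies in the ancestral set of vertices preceding $A_{\gamma-1}$. These coins determine the DAG on that set, and hence the answer.

*Case 2: $B_\gamma\in\mathbf U$.* The vertices up to $B_\gamma$ form its family, so they are a clique of $\mathcal M(\mathbf U)$. These coins determine that set and the families of all later vertices. So they determine $\mathcal M(\mathbf U)$ and the answer.

*Case 3: $A_{\gamma-1}\in\mathbf U$ and $B_\gamma\notin\mathbf U$.* We predict dependence. Let $\mathbf J$ be the set of vertices up to and including the last hub in $\mathbf U$. It is a clique of $\mathcal M(\mathbf U)$. The rest of $\mathbf U$ lies between that hub and the next one.

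Let $Z\in\mathbf U\setminus\mathbf J$ be a key or decoy of generation $g$. Then $g\le\gamma-1$, $\mathbf T_{g+1}\subseteq\mathbf J$ and $B_{g+1}\notin\mathbf U$. Thus $\mathbf Q$ misses $\mathbf D_{g+1}$. By (3), $Z$ has a parent in $\mathbf J\setminus\mathbf Q$.

Now suppose $Y\in\mathbf U\setminus\mathbf J$. If $\mathbf Q$ misses $\mathbf D_1$, then $Y$ has a parent in $\mathbf T_1\setminus\mathbf Q$, which in turn has a parent in $\mathbf J\setminus\mathbf Q$. Otherwise $Y$ has a child in $\mathbf D_1\cap\mathbf U$. That child has a parent in $\mathbf J\setminus\mathbf Q$, which is a moral neighbor of $Y$.

So each of $X,X'$ lies in the clique $\mathbf J$, or reaches it by a path whose other vertices avoid $\mathbf Q$. By (1), the prediction is correct.

Finally suppose $\gamma=1$. We predict the answer of the DAG in which $A_1\to Y$ is present. This edge does not change $\mathbf U$. Since $A_1$ is adjacent to all other vertices, the only moral edge it can add is $A_1-Y$, and only when $Y\in\mathbf U$. If $\mathbf Q$ meets $\mathbf D_1$, then $A_1$ and $Y$ have a common child in $\mathbf U$, so this moral edge is present anyway. Otherwise (3) gives a vertex $P\in\mathbf T_1\setminus\mathbf Q$, and the path $A_1-P-Y$ can replace the edge. In both cases the answer does not depend on $\xi_{r+1}$. ∎

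### A.4 Proofs of Section 6

**Proof of Theorem 3.** Use Construction 2. We first record its properties.

*Order.* A topological order is

$$A_h<\mathbf T_h<A_{h-1}<\dots<\mathbf T_1<A_0<B_0<\mathbf L_1<B_1<\mathbf D_1<\dots<\mathbf L_h<B_h<\mathbf D_h .$$

Each hub is a descendant of all earlier vertices and an ancestor of all later ones.

*Size.* Let $N_g=|\mathbf V_0\cup\dots\cup\mathbf V_g|$. For $g\ge2$, we have $|\mathbf L_g|\le2k(3|\mathbf L_{g-2}|+N_{g-2})\le8kN_{g-1}$. Hence $N_g\le(1+10k)N_{g-1}+2\le12kN_{g-1}$ for all $g\ge1$. This gives $N_h\le2(12k)^h\le n$.

*Degeneracy.* List the hubs by generation, followed by the other vertices by generation. A hub has at most four earlier neighbors in this list. For the other vertices of generation $g$, the earlier neighbors are among the following:

- for a key, its owner and $A_{g-1},A_g,B_{g+1},B_{g+2}$;
- for a decoy, $B_g,B_{g+1},B_{g+2}$;
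- for a link, its three fixed parents and $B_g,B_{g+1},B_{g+2}$.

So the skeleton is 6-degenerate.

*Children.* For $g<g'\le h$,

$$\text{every vertex of }\mathbf V_g\text{ is a fixed parent of a vertex in }\mathbf L_{g'}\cup\{B_{g'}\}.\tag{4}$$

For $g'\le g+2$, take $B_{g'}$. The definition of the links then carries the statement from $g'$ to $g'+2$.

For $i\le r$, put $\gamma=h-3(i-1)\ge4$, and let $\xi_i$ be the coins of generations $\gamma,\gamma-1,\gamma-2$. Let $\xi_{r+1}$ be the coins of generation 1. In a pair owned by $B_0$, only the key is adjacent to $B_0$. So condition 2 of Lemma 5 holds.

We give a prediction that depends only on the coins of generations at least $\gamma-2$ and is correct whenever (3) holds. These coins determine $De(B_{\gamma-1})$, and hence which of the following cases occurs.

*Case 1: $B_{\gamma-1}\in\mathbf U$.* All vertices up to $B_{\gamma-1}$ lie in $\mathbf U$, and all later vertices have generation at least $\gamma-1$. The family of a vertex of $\mathbf V_g$ depends only on the coins of generations $g$ and $g+1$. So the permitted coins determine $\mathbf U$ and the families of all vertices of generation at least $\gamma-2$.

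For each $W\in\mathbf L_g\cup\{B_g\}$ with $g\le\gamma-1$, form the clique on $W$ and its fixed parents. Let $\mathcal M_0$ be the union of these cliques. It is a subgraph of $\mathcal M(\mathbf U)$ that depends on no coin. We claim that the family of each $W\in\mathbf V_g$ with $g\le\gamma-3$ is a clique of $\mathcal M_0$.

The set $\mathbf V_g\cup\mathbf V_{g+1}$ is a clique of $\mathcal M_0$, since it consists of fixed parents of $B_{g+2}$. This settles the claim when $W$ is a key, a decoy or $A_g$. When $W$ is a link or $B_g$, the only remaining pairs consist of a key of $W$ and a fixed parent of $W$. A link in $\mathbf L_{g+2}$ joins each such pair. This proves the claim.

Hence $\mathcal M(\mathbf U)$ is the union of $\mathcal M_0$ and cliques determined by the permitted coins. They therefore determine the answer.

*Case 2: $B_{\gamma-1}\notin\mathbf U$.* Put

$$\mathbf O=\bigcup_{g\ge\gamma}(\mathbf T_g\cup\{A_g\}),\qquad\mathbf I=\bigcup_{g<\gamma}\mathbf V_g .$$

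Then $\mathbf U\subseteq\mathbf O\cup\mathbf I$. The set $\mathbf O$ is ancestral, and the permitted coins determine the DAG on it. If $\mathbf Q\subseteq\mathbf O$, they determine the answer.

Otherwise $A_{\gamma-1}\in\mathbf U$. Then $\mathbf O\subseteq\mathbf U$, and $\mathbf T_\gamma$ is a clique of $\mathcal M(\mathbf U)$. Let $\mathcal M'$ be the union of $\mathcal M(\mathbf O)$ and a clique on $\mathbf I\cup\mathbf T_\gamma$. We predict independence exactly when $\mathbf S$ separates $X$ from $X'$ in $\mathcal M'$. The families of vertices in $\mathbf I$ lie in $\mathbf I\cup\mathbf T_\gamma$, so $\mathcal M(\mathbf U)\subseteq\mathcal M'$. Thus a predicted independence is correct.

For the converse, let $\ell\le\gamma-2$ be the largest index with $B_\ell\in\mathbf U$, or $\ell=-1$ if there is none. Then $\mathbf Q$ misses $\mathbf D_g$ for every $g>\ell$. Take $Z\in\mathbf U\cap\mathbf V_g$ with $g<\gamma$.

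- If $g\ge\ell$, then (3) gives $Z$ a parent in $\mathbf T_{g+1}\setminus\mathbf Q$.
- If $g<\ell$, then (4) gives $Z$ a child in $\mathbf L_\ell\cup\{B_\ell\}\subseteq\mathbf U$. By (3), this child has a parent in $\mathbf T_{\ell+1}\setminus\mathbf Q$.

In both cases $Z$ has a moral neighbor in $\mathbf T_{g'}\setminus\mathbf Q$, for some $g<g'\le\gamma$. Repeating this step leads to the clique $\mathbf T_\gamma$. Hence $((\mathbf U\cap\mathbf I)\cup\mathbf T_\gamma)\setminus\mathbf S$ induces a connected subgraph of $\mathcal M(\mathbf U)$.

Take a path from $X$ to $X'$ in $\mathcal M'-\mathbf S$. If it meets $\mathbf I\cup\mathbf T_\gamma$, consider its first and last vertices in that set. Each is an end of the path or lies in $\mathbf T_\gamma$, so both belong to the connected subgraph above. Rerouting between them connects $X$ to $X'$ in $\mathcal M(\mathbf U)-\mathbf S$. Thus a predicted dependence is also correct.

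Lemmas 5 and 6, with $\varepsilon=h2^{-k}$, give the bound $2^k/(6h)$. For the last assertion of the theorem, we may assume $h\le\log n$. A budget of $2^{(\log n)^{O(1)}}$ tests then forces $k\le(\log n)^{O(1)}$. Since $n<2(12(k+1))^h$, we get $h=\Omega(\log n/\log\log n)$. ∎

**Proof of Proposition 1.** Put $s=\lceil dn^{1/r}\rceil$. For distinct $X,Y,P$, call $X$ *certified for $(Y,P)$* if some previously probed set $\mathbf Z\not\ni Y$ satisfies $X\in\Gamma_{\mathbf Z}(Y)\setminus\Gamma_{\mathbf Z}(P)$. In each round, for every $Y$ and every $\mathbf P\subseteq\mathbf V\setminus\{Y\}$ with $|\mathbf P|\le s+d$, probe

$$\mathbf P\cup\{X: X\text{ is certified for }(Y,P)\text{ for some }P\in\mathbf P\}.\tag{5}$$

This takes $n^{O(s+d)}$ tests per round. Call a vertex *resolved* once one of its screens has been probed. We need two observations.

First, if $P\in Pa(Y)$, no proper descendant $X$ of $Y$ is certified for $(Y,P)$. Indeed, both relevant tests are decided in $\mathcal M(An(\mathbf Z\cup\{X\}))$. Since $Y\notin\mathbf Z$, an unblocked path from $X$ to $Y$ extends along the edge $Y-P$.

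Second, if $X$ and $P$ are non-adjacent resolved parents of $Y$, then $X$ is certified for $(Y,P)$. Indeed, take a probed screen $\mathbf Z$ of the later of the two. It omits their child $Y$, and Lemma 1 gives $X\notin\Gamma_{\mathbf Z}(P)$. Adjacency gives $X\in\Gamma_{\mathbf Z}(Y)$.

Suppose $Y$ has at most $s$ unresolved parents. Let $\mathbf P$ consist of these and a maximal clique among the resolved parents of $Y$. That clique has at most $d$ vertices, and every other resolved parent is non-adjacent to one of them. By the two observations, (5) is a screen of $Y$. So $Y$ is resolved in the next round.

Let $u_i$ be the number of unresolved vertices after round $i$. They span at most $du_i$ edges, so $u_{i+1}\le du_i/(s+1)$. Hence $u_r\le n(d/(s+1))^r<1$, and Lemma 1 applies. ∎

### A.5 Proofs of Section 7

**Proof of Proposition 2.** Nowhere dense classes are uniformly quasi-wide (Nešetřil and Ossona de Mendez 2012). For distance 4, this gives a constant $c\ge1$ and a function $N$ with the following property. For any $N(j)$ vertices of a graph $\mathcal H$ in the class, there is a set $\mathbf C$ with $|\mathbf C|\le c$ such that $j$ of these vertices lie outside $\mathbf C$ and are pairwise at distance greater than 4 in $\mathcal H-\mathbf C$.

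Put $s=N(2^c+1)$ and probe all sets of at most $s$ vertices. This handles every vertex with at most $s$ parents. For any other vertex $Y$, there are a set $\mathbf C$ with $|\mathbf C|\le c$ and parents $P,P'\notin\mathbf C$ of $Y$ that are at distance greater than 4 in $\mathcal H-\mathbf C$ and have the same children in $\mathbf C$. List these children in topological order as $W_1,\dots,W_l$. They include $Y$.

There are polynomially many choices of $P$, $P'$, the ordered set $\mathbf C$ and the $W_i$. We run the following procedure for all of them in parallel, and analyze the correct choice.

Start with $\mathbf U=\mathbf V$ and process $i=l,\dots,1$. We maintain that $\mathbf U$ is ancestral and that its intersection with $\{W_1,\dots,W_l\}$ is $\{W_1,\dots,W_i\}$. Probe $\mathbf U$, which reveals $\mathcal M(\mathbf U)$. Let $\mathbf Z$ consist of $(\mathbf U\setminus\mathbf C)\cap\Gamma_{\mathbf U}(P)\cap\Gamma_{\mathbf U}(P')$ and the vertices of $\mathbf C$ that precede $W_i$. Then $Pa(W_i)\subseteq\mathbf Z$.

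A vertex $X\in\mathbf Z\setminus\mathbf C$ is joined in $\mathcal H$ to each of $P,P'$ by a path of length at most two. The middle vertex of such a path, if any, is a common child in $\mathbf U$. By the distance condition, one of these middle vertices lies in $\mathbf C$, and hence among $W_1,\dots,W_i$. So $X$ precedes $W_i$, and $\mathbf Z$ is a screen of $W_i$.

Probe $\mathbf Z$, and delete $De(W_i)=\Gamma_{\mathbf Z}(W_i)\setminus\mathbf Z$ from $\mathbf U$. This restores the invariant for $i-1$. A screen of $Y$ is therefore probed within $2c$ rounds, and Lemma 1 completes the proof. ∎
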